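# A Short Proof of the Necessary Condition for the Minimality of Exhausters

Claude

*Autonomous unpublished manuscript*

We give a short proof of Roshchina's theorem that, in an exhauster of a positively homogeneous function $h:R^n\to R$ which is minimal by shape, every set is the closed convex hull of its contact points. We also show, by an infinite exhauster in the plane, that her sufficient condition for the minimality of an individual set is not necessary.

## 1. Introduction

Exhausters, which are due to Demyanov [2, 3], describe a positively homogeneous (p.h.) function $h:R^n\to R$ by a family of convex sets. For a nonempty compact set $C\subset R^n$ write

$$\sigma_C(g)=\max_{v\in C}(v,g).$$

A family $E^*$ of nonempty compact convex subsets of $R^n$ is an *upper exhauster* of $h$ if

$$h(g)=\inf_{C\in E^*}\sigma_C(g)\quad\forall g\in R^n, \tag{1}$$

and a family $E_*$ of such sets is a *lower exhauster* of $h$ if

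$$h(g)=\sup_{C\in E_*}\min_{v\in C}(v,g)\quad\forall g\in R^n. \tag{2}$$

One function has many exhausters, and one would like to work with a small one. Roshchina [8] defined a notion of minimality that takes the shape of the sets into account. She proved that each set of a minimal exhauster is the closed convex hull of its contact points, that is, of the points at which it realizes a value of $h$ ([8], Theorems 2.12 and 2.13).

Reduction techniques can be found in [1] and [9]. Grzybowski, Pallaschke and Urbański [5] gave a minimality criterion for finite upper exhausters and showed that minimal exhausters need not be unique. Tozkan [10] studied minimality by inclusion in the plane; our account of [1] is taken from her paper. Gorokhovik [4] studied minimal sublinear majorants of p.h. functions on normed spaces. We do not know of a proof of Roshchina's theorem other than the original one.

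That proof slices a set by a sequence of half-spaces. It needs a convergence lemma for the support functions of the slices, convergent subsequences of directions and of maximizers, and two cases for their limit ([8], Lemmas 2.9 and 2.10). Here all of this is replaced by one inequality. The minimum of a single function on the unit sphere gives the radius of a ball that can be removed around any extreme point which is not a contact point. As in [8], the exhauster may be infinite and unbounded, and $h$ need not be continuous.

The plan of cutting off part of a set and the use of the upper semicontinuity of $h$ both come from [8]. Arguing at an extreme point has a precedent in Lassak's theorem that every extreme point of a reduced convex body in Euclidean space lies on a supporting hyperplane for which the width is minimal (see [6], Section 2). The step that shortens the proof is the use of the function (3) in the estimate (4).

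Throughout, $S=\{g\in R^n\mid \|g\|=1\}$ and $n\ge 1$. By homogeneity it is enough to check (1) and (2) on $S$. A point $p$ of a convex set $C$ is *extreme* if $C\setminus\{p\}$ is convex. We use three textbook facts.

- A lower semicontinuous real function on $S$ attains its minimum (Weierstrass).
- The convex hull of a compact subset of $R^n$ is compact ([7], Theorem 17.2).
- A compact convex subset of $R^n$ is the convex hull of its extreme points (Minkowski; [7], Corollary 18.5.1).

Section 2 contains the proof of the theorem. Section 3, which is not needed for that proof, concerns the minimality of individual sets. Section 4 sums up.

## 2. The necessary condition for minimality

We first recall the notions introduced in [8].

**Definition 2.1.** An upper (lower) exhauster $E$ of $h$ is *minimal* (by shape) if $E$ is the only upper (lower) exhauster of $h$ each of whose sets is contained in some set of $E$.

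Let $C$ belong to an upper exhauster of $h$. We call $p\in C$ a *contact point* of $C$ if

$$(p,g)=\sigma_C(g)=h(g)\quad\text{for some } g\in S.$$

The closed convex hull of the contact points of $C$ is denoted by $M^*(C)$. For a set of a lower exhauster, contact points are defined with $\min_{v\in C}(v,g)$ in place of $\sigma_C(g)$, and their closed convex hull is denoted by $M_*(C)$.

**Lemma 2.2.** *Let $E^*$ be an upper exhauster of a p.h. function $h:R^n\to R$, and let $p$ be an extreme point of $C\in E^*$ which is not a contact point. If $C\ne\{p\}$, then there is a nonempty compact convex set $C'\subset C\setminus\{p\}$ such that $(E^*\setminus\{C\})\cup\{C'\}$ is an upper exhauster of $h$.*

**Proof.** Consider the function

$$\varphi(g)=\big[\sigma_C(g)-h(g)\big]+\big[\sigma_C(g)-(p,g)\big],\qquad g\in S. \tag{3}$$

Both brackets are nonnegative, and they never vanish together because $p$ is not a contact point. By (1), $h$ is an infimum of continuous functions, so $\varphi$ is lower semicontinuous. Hence $\delta=\min_S\varphi>0$.

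Since $C$ is convex and $C\neq\{p\}$, we can choose $q\in C$ such that $r=\|q-p\|$ satisfies $0<r\le\delta/3$. Put

$$C'=\operatorname{co}\{v\in C\mid \|v-p\|\ge r\}.$$

This set is compact and contains $q$. It lies in $C\setminus\{p\}$ because $p$ is extreme.

Let $g\in S$, and take $v\in C$ with $(v,g)=\sigma_C(g)$. If $\|v-p\|\ge r$, then $v\in C'$ and $h(g)\le(v,g)$. Otherwise $\varphi(g)\ge 3r$ gives

$$h(g)\le (2v-p,\,g)-3r=(q,g)+2(v-p,\,g)+(p-q,\,g)-3r\le (q,g). \tag{4}$$

Thus $h\le\sigma_{C'}\le\sigma_C$ on $S$, so replacing $C$ by $C'$ does not change the infimum in (1). □

**Theorem 2.3.** *Let $E^*$ be a minimal upper exhauster of a p.h. function $h:R^n\to R$, and let $C\in E^*$. Then every extreme point of $C$ is a contact point. In particular, $M^*(C)=C$.*

**Proof.** Suppose that an extreme point $p$ of $C$ is not a contact point. If $C\ne\{p\}$, then Lemma 2.2 contradicts minimality. If $C=\{p\}$, then $\sigma_C>h$ on $S$. Deleting $C$ from $E^*$ therefore does not change the infimum in (1), which again contradicts minimality.

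So $M^*(C)$ is a convex subset of $C$ containing all the extreme points of $C$. By Minkowski's theorem it equals $C$. □

The result for lower exhausters follows by a change of sign.

**Theorem 2.4.** *Let $E_*$ be a minimal lower exhauster of a p.h. function $h:R^n\to R$, and let $C\in E_*$. Then every extreme point of $C$ is a contact point. In particular, $M_*(C)=C$.*

**Proof.** We have $\sigma_{-C}(g)=-\min_{v\in C}(v,g)$. Hence replacing each set $C$ by $-C$ is a bijection from the lower exhausters of $h$ onto the upper exhausters of $-h$. It preserves minimality, and $p\mapsto -p$ preserves extreme points and contact points. Now apply Theorem 2.3. □

**Remark 2.5.** The reduction statement of [8], Lemma 2.10, also follows. If $E^*$ is any upper exhauster and $C\in E^*$ satisfies $\emptyset\ne M^*(C)\ne C$, then $C$ is not a singleton and, by Minkowski's theorem, has an extreme point outside $M^*(C)$. Lemma 2.2 then replaces $C$ by a proper subset. Its proof also tells us how much may be cut off.

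**Example 2.6.** Take $h(x)=|x|$ on $R$ with the upper exhauster $\{[-2,1],[-1,2]\}$ from [8], Example 2.2. For $C=[-1,2]$ and $p=2$ we have $\varphi(1)=1$ and $\varphi(-1)=3$, so $\delta=1$. With $r=1/3$, the construction replaces $C$ by $[-1,5/3]$. □

## 3. The sufficient condition for the minimality of a set

Let $E^*$ be an upper exhauster of $h$. We say that $C\in E^*$ is a *minimal set* of $E^*$ if replacing $C$ by a nonempty proper compact convex subset never gives an upper exhauster of $h$.

Call $p\in C$ a *strict contact point* if, for some $g\in S$ with $\sigma_C(g)=h(g)$, it is the only maximizer of $(\cdot,g)$ on $C$. Let $\tilde M^*(C)$ be the closed convex hull of the strict contact points.

The next statement is Theorem 3.1 of [8]. The proof is the one given there, with the separation and Carathéodory steps left out.

**Theorem 3.1.** *Let $E^*$ be an upper exhauster of a p.h. function $h:R^n\to R$. If $C\in E^*$ and $\tilde M^*(C)=C$, then $C$ is a minimal set of $E^*$.*

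**Proof.** Suppose that a nonempty compact convex set $C'\subset C$ can replace $C$, so that $\sigma_{C'}\ge h$. Let $p$ be a strict contact point of $C$, with corresponding direction $g$. Some $v\in C'$ satisfies $(v,g)\ge h(g)=\sigma_C(g)$, and this forces $v=p$. Hence $C'\supset\tilde M^*(C)=C$. □

Remark 3.3 of [8] asks whether this condition is also necessary for a set to be minimal. In general it is not.

**Example 3.2.** On $R^2$ let

$$h(g)=\frac{|g_1|\,|g_2|}{|g_1|+|g_2|}\quad(g\ne0),\qquad h(0)=0,$$

and put

$$C_t=[-t^2,t^2]\times[-(1-t)^2,(1-t)^2],\qquad t\in[0,1].$$

For $g\neq 0$,

$$\sigma_{C_t}(g)-h(g)=\frac{\big(t|g_1|-(1-t)|g_2|\big)^2}{|g_1|+|g_2|}. \tag{5}$$

The right-hand side is nonnegative and vanishes at $t=|g_2|/(|g_1|+|g_2|)$. Hence $E^*=\{C_t\mid t\in[0,1]\}$ is an upper exhauster of $h$.

Consider the segment $C_1=[-1,1]\times\{0\}$. By (5), the only $g\in S$ with $\sigma_{C_1}(g)=h(g)$ are $(0,\pm1)$. In these directions every point of $C_1$ is a maximizer, so $\tilde M^*(C_1)=\emptyset$.

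Nevertheless, $C_1$ is a minimal set of $E^*$. Suppose that $[\alpha,\beta]\times\{0\}\subset C_1$ can replace it. Its support function is then at least $h$ at $g=(\pm s,1)$ for all $s>0$, which gives

$$\beta\ge\frac1{1+s},\qquad -\alpha\ge\frac1{1+s}.$$

Letting $s\to0$, we obtain $[\alpha,\beta]=[-1,1]$. □

**Remark 3.3.** The change of sign used for Theorem 2.4 carries Theorem 3.1 and Example 3.2 over to lower exhausters. The example concerns the minimality of a set only. The family $E^*$ is not minimal in the sense of Definition 2.1, since $C_1$ can be deleted without changing the infimum.

## 4. Summary

For exhausters of p.h. functions $h:R^n\to R$ that are minimal by shape, the necessary condition of [8] follows from the estimate (4) and three textbook facts. The proof shows that every extreme point of every set is a contact point. The sufficient condition of [8] for the minimality of a set is not necessary in general. Our example is an infinite family, and we have not decided whether that condition is necessary for sets in finite exhausters.

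## References

[1] M. E. Abbasov: Geometric conditions of reduction of exhausters, J. Glob. Optim. 74 (2019) 737–751.

[2] V. F. Demyanov: Exhausters of a positively homogeneous function, Optimization 45 (1999) 13–29.

[3] V. F. Demyanov: Exhausters and convexificators – new tools in nonsmooth analysis, in: Quasidifferentiability and Related Topics, V. Demyanov, A. Rubinov (eds.), Kluwer, Dordrecht (2000) 85–137.

[4] V. V. Gorokhovik: Minimal convex majorants of functions and Demyanov–Rubinov super(sub)differentials, arXiv:1801.01282 (2018).

[5] J. Grzybowski, D. Pallaschke, R. Urbański: Reduction of finite exhausters, J. Glob. Optim. 46 (2010) 589–601.

[6] M. Lassak: Applications of equidistant supporting surfaces of a convex body in the hyperbolic space, arXiv:2403.07900 (2024).

[7] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[8] V. Roshchina: On conditions for the minimality of exhausters, J. Convex Analysis 15(4) (2008) 859–868.

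[9] V. Roshchina: Reducing exhausters, J. Optim. Theory Appl. 136 (2008) 261–273.

[10] D. Tozkan: On reduction of exhausters via a support function representation, arXiv:2009.03099 (2020).
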